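# A SHORT PROOF OF THE ORACLE BOUND FOR THE PROJECTION-BASED LASSO IN PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

> Zhu (2017) showed that when the Lasso is run on residuals from nonparametric least squares, a first-step error of order $t$ affects the $l_2$-error of the coefficients only through $t^2$. We give a short proof of this theorem for all $l_q$-balls, $q\in[0,1]$. Its only external inputs are Bernstein's inequality and Gaussian concentration. The proof needs no restricted eigenvalue bound for the estimated residuals, and no control of the regression error against the first-step fits. As a result, one of the two sample size requirements and one of the three terms in the original bound can be deleted. The version for kernel ridge regression takes a few more lines.

*MSC2020 subject classifications.* Primary 62J07; secondary 62G08.

*Key words and phrases.* Lasso, partially linear models, critical radius, Maurey's empirical method, convex order.

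## 1. Introduction

Consider the partially linear model

$$Y_i=X_i\beta^*+g(\gamma_i)+\eta_i,\qquad \mathbb E[\eta_i\mid X_i,\gamma_i]=0,\qquad i=1,\dots,n, \tag{1}$$

where $(Y_i,X_i,\gamma_i)$ is observed, $g$ is unknown, and the dimension $p$ of $\beta^*$ may exceed $n$. Following Robinson (1988), one can remove $g$ by regressing the response and each covariate on $\gamma_i$ and keeping the residuals. Zhu (2017) applies the Lasso to these residuals. The main result of that paper, its Theorem 4.1, is a finite-sample $l_2$-bound in which the error of the $p+1$ preliminary regressions appears squared. Both steps use the same sample.

Müller and van de Geer (2015) and Yu, Levine and Cheng (2016) study a different estimator, which fits $\beta^*$ and $g$ jointly. Nekipelov, Semenova and Syrgkanis (2018) obtain squared first-step rates with the first step fitted on an auxiliary sample. Zhu, Yu and Cheng (2017) use Zhu's estimator as the starting point for inference. We know of no proof of the theorem other than the original one. That proof is in a supplement which we have not seen, so our comparison is with the argument as the article describes it.

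Our proof uses a single fact about the first step: estimating the residuals changes each of their pairwise inner products by $O(t^2)$. This removes two parts of the original argument.

First, Zhu verifies a restricted eigenvalue condition for the *estimated* residuals, and singles this out as a main difficulty. The step is unnecessary. The Lasso satisfies $|\hat\beta|_1\le3|\beta^*|_1$, and the prescribed penalty already dominates $t^2|\beta^*|_1$. Hence $\hat\beta$ satisfies the first-order inequality for the *true* residuals up to a constant factor, and only their Gram matrix matters.

Second, Zhu bounds the inner products of $\eta$ with the first-step errors, using a second family of critical radii. We count the residual of the response among the others, and these terms never arise.

The individual tools have earlier sources. Passing to the true Gram matrix through a bound on $|\hat\beta|_1$ is the device of Rosenbaum and Tsybakov (2010, 2013) for their matrix uncertainty selector, and is the closest precedent for our argument. The cone and thresholding computations follow Negahban et al. (2012). The rescaling argument for star-shaped classes is standard [Wainwright (2019), Chapter 13]. The $O(t^2)$ bound on cross products is Zhu's; see also displays (15)–(16) of Zhu, Yu and Cheng (2017). Two technical lemmas are credited where we prove them. Our contribution is to show that these tools suffice.

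Section 2 defines the estimator and Section 3 gives preliminaries. Section 4 states the error bounds and derives Zhu's statements from them. Section 5, which the proofs do not use, justifies our reading of two of Zhu's hypotheses, and Section 6 mentions what is left open. The theorems are proved in Appendix A and the two technical lemmas in Appendix S.

*Notation.* We write $|\cdot|_q$ for the $l_q$-norm and $e_j$ for the coordinate vectors. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. For $a,b\in\mathbb R^n$, let $\langle a,b\rangle=a^Tb/n$ and $|a|_n^2=\langle a,a\rangle$. In these expressions a function $f$ stands for the vector $(f(\gamma_i))_{i\le n}$. A variable $w$ is *sub-Gaussian with parameter $a$* if $\mathbb Ee^{\theta w}\le e^{a^2\theta^2/2}$ for all real $\theta$; such a variable is centered. The symbol $\lesssim$ hides a universal constant, $a\vee b=\max\{a,b\}$, and $a_+=a\vee0$. Suprema are assumed measurable.

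## 2. Estimation procedures

Put $z_{i0}=Y_i$ and $z_{ij}=X_{ij}$ for $1\le j\le p$. For $0\le j\le p$, define

$$m_j(\gamma_i)=\mathbb E[z_{ij}\mid\gamma_i],\qquad v_j=(v_{ij})_{i\le n}=z_j-m_j .$$

Let $v=(v_1,\dots,v_p)\in\mathbb R^{n\times p}$, with rows $V_i$. Set $\Sigma_n=v^Tv/n$ and $\Sigma=\mathbb E\Sigma_n$. Subtracting conditional means in (1) gives

$$v_0=v\beta^*+\eta. \tag{2}$$

*First step.* Given function classes $\mathcal F_0,\dots,\mathcal F_p$, take

$$\hat m_j\in\arg\min_{f\in\mathcal F_j}\tfrac12|z_j-f|_n^2. \tag{3}$$

When $\mathcal F_j$ is a reproducing kernel Hilbert space, one may instead take

$$\hat m_j\in\arg\min_{f\in\mathcal F_j}\Big\{\tfrac12|z_j-f|_n^2+\mu_j|f|_{\mathcal F_j}^2\Big\}. \tag{4}$$

*Second step.* With $\hat v_j=z_j-\hat m_j$ and $\hat v=(\hat v_1,\dots,\hat v_p)$, take

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\Big\{\tfrac12|\hat v_0-\hat v\beta|_n^2+\lambda|\beta|_1\Big\}. \tag{5}$$

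Zhu writes the penalty with weights $|\hat v_j|_n$ and sets them to one for the analysis, which gives (5). We make no other use of that normalization. Throughout, $\Delta=\hat\beta-\beta^*$.

## 3. Preliminaries

**DEFINITION 1** (Sparsity). For $q\in(0,1]$, let $\mathcal B_q(R)=\{\beta:\sum_j|\beta_j|^q\le R\}$. Let $\mathcal B_0(R)$ be the set of vectors with at most $R$ nonzero entries. For $S\subseteq\{1,\dots,p\}$, let

$$\mathbb C(S)=\{u:\ |u_{S^c}|_1\le3|u_S|_1+4|\beta^*_{S^c}|_1\}.$$

**DEFINITION 2** (Local complexity). Let $\bar{\mathcal F}_j=\mathcal F_j-\mathcal F_j$ and $\Omega_j(r)=\{f\in\bar{\mathcal F}_j:|f|_n\le r\}$. For a standard normal vector $\xi\in\mathbb R^n$ independent of the data, let

$$\mathcal G_j(r)=\mathbb E_\xi\sup_{f\in\Omega_j(r)}|\langle\xi,f\rangle|.$$

We use two textbook inequalities without proof.

**(B)** *Bernstein's inequality for products* [Vershynin (2018), Lemma 2.7.7 and Theorem 2.8.1]. Let $(w_i,w_i')$ be i.i.d. pairs whose components are sub-Gaussian with parameters $a$ and $a'$. There is a universal $C$ such that, for each $x>0$, with probability at least $1-2e^{-x}$,

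$$\Big|\frac1n\sum_{i=1}^nw_iw_i'-\mathbb Ew_1w_1'\Big|\le Caa'\Big(\sqrt{\frac xn}+\frac xn\Big).$$

**(G)** *Gaussian concentration* [Boucheron, Lugosi and Massart (2013), Theorem 5.5]. If $F:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz for $|\cdot|_2$, then $F(\xi)-\mathbb EF(\xi)$ is sub-Gaussian with parameter $L$.

## 4. Error bounds on $|\hat\beta-\beta^*|_2$

We assume $p\ge2$ and $\log p\lesssim n$. The assumptions below are Zhu's, with the same numbering.

**ASSUMPTION 4.1.** The observations are independent, identically distributed and square integrable.

**ASSUMPTION 4.2.** For $0\le j\le p$, we have $m_j\in\mathcal F_j$, and $\alpha\bar{\mathcal F}_j\subseteq\bar{\mathcal F}_j$ for all $\alpha\in[0,1]$.

**ASSUMPTION 4.3.** For every unit vector $u$, $V_iu$ is sub-Gaussian with parameter $\sigma_v$. The error $\eta_i$ is sub-Gaussian with parameter $\sigma_\eta$. Given $\gamma_i$, the residual $v_{ij}$ is sub-Gaussian with parameter $\sigma_{v_j}$, for $0\le j\le p$. We put $\sigma=\max_{0\le j\le p}\sigma_{v_j}$.

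**ASSUMPTION 4.4** (at level $\lambda$). For some $q\in[0,1]$ and $R,\kappa>0$, we have $\beta^*\in\mathcal B_q(R)$ and

$$u^T\Sigma u\ge c^*\kappa|u|_2^2\qquad\text{for all }u\in\mathbb C(S)\text{ with }|u|_2\ge\delta .$$

If $q=0$, then $S$ is the support of $\beta^*$ and $\delta=0$. If $q>0$, then $S=\{j:|\beta^*_j|>\lambda/\kappa\}$ and $\delta=c_3R^{1/2}(\lambda/\kappa)^{1-q/2}$. Here $c^*,c_3>0$ are any fixed universal constants.

**REMARK.** We have made two points explicit. Zhu defines the local complexity conditionally on the $\gamma_i$, and we read the sub-Gaussian bound on $v_{ij}$ conditionally too. Zhu also leaves the law of the sub-Gaussian multipliers $\xi_i$ unspecified. We use only the normal law, which asks less than imposing (6) below for every such law. Section 5 shows that the original statement becomes false if either convention is dropped.

The *critical radius* $r_j$ is the smallest $r>0$ (or zero, if every $r>0$ qualifies) such that

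$$\mathcal G_j(r)\le\frac{r^2}{2\sigma}. \tag{6}$$

For $t\ge r$, Assumption 4.2 gives $\Omega_j(t)\subseteq(t/r)\Omega_j(r)$. Hence every positive $t\ge r_j$ satisfies (6). Fix positive numbers $t_j\ge r_j$ and set

$$\bar t=\max_{0\le j\le p}t_j,\qquad \mathcal T_2=(|\beta^*|_1\vee1)\,\bar t^{\,2},\qquad \mathcal T_3=\max_{1\le j\le p}\sigma_{v_j}\sigma_\eta\sqrt{\frac{\log p}n}.$$

**THEOREM 4.1.** *There are universal constants $c_0,c_1>0$ and $c>c_3$ with the following property. Let Assumptions 4.1–4.3 hold, and use the first step (3). With probability at least*

$$1-\frac6p-(p+1)^2\exp\Big(-\frac{n\bar t^{\,2}}{8\sigma^2}\Big), \tag{7}$$

*the following is true for every $\lambda\ge c_0(\mathcal T_2\vee\mathcal T_3)$. If Assumption 4.4 holds at level $\lambda$ and*

$$R\Big(\frac\lambda\kappa\Big)^{-q}\Big(\frac{\sigma_v^4}{\kappa^2}\vee1\Big)\frac{\log p}n\le c_1, \tag{8}$$

*then every solution of (5) satisfies*

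$$|\hat\beta-\beta^*|_2\le c\,R^{1/2}\Big(\frac\lambda\kappa\Big)^{1-q/2}. \tag{9}$$

**REMARK** (Recovering Zhu's Theorem 4.1). Zhu takes $\lambda=\mathcal T_0=c_0\max\{\mathcal T_2,\mathcal T_2^\star,\mathcal T_3\}$, where $\mathcal T_2^\star$ is the largest squared critical radius, over $j\geq 1$, computed with $\sigma_\eta$ in place of $\sigma$. This $\lambda$ is allowed above, and (9) is then Zhu's bound (19).

Zhu's condition (18), with its unspecified universal constant taken small as usual, consists of (8) together with

$$R(\lambda/\kappa)^{-q}\,\bar t^{\,2}\lesssim\kappa. \tag{10}$$

Finally, (7) is at least

$$1-6e^{-\log p}-4\exp\Big(-\frac{n\bar t^{\,2}}{8(\sigma\vee\sigma_\eta)^2}+2\log p\Big),$$

which is Zhu's probability guarantee. So the original theorem follows, and neither $\mathcal T_2^\star$ nor (10) is needed. Condition (10) is the usual cost of carrying a restricted eigenvalue bound over to a perturbed Gram matrix [van de Geer and Bühlmann (2009), Section 10.1], which is the step we avoid.

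**REMARK.** The event in Theorem 4.1 does not depend on $\lambda$, so $\lambda$ may be random. The $t_j$ may also depend on $\gamma_1,\dots,\gamma_n$. The same proof then gives (7) with the exponential replaced by its expectation.

For the regularized first step, add the constraint $|f|_{\mathcal F_j}\le1$ to the definition of $\Omega_j(r)$, and define $r_j$ and $t_j$ accordingly.

**THEOREM 4.2.** *Suppose that each $\mathcal F_j$ is a reproducing kernel Hilbert space and $|m_j|_{\mathcal F_j}\le1$. Use the first step (4) with $\mu_j=(2+\varsigma)t_j^2$, for a constant $\varsigma\ge0$. Then Theorem 4.1 remains true, with $c_0$ depending on $\varsigma$.*

This contains Zhu's Theorem 4.2 in the same way, since the extra factors $\bar R_j\vee1$ appearing there only enlarge $\lambda$ and strengthen (10).

## 5. Two examples concerning the hypotheses

Let $p=n$. Take independent random signs $\epsilon_{ij}$ and, independently of them, i.i.d. Bernoulli variables $B_i$ with mean at most $n^{-1/2}$. Put

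$$Y_i=X_{i1}=\epsilon_{i1}(\log n)^{B_i/2},\qquad X_{ij}=\epsilon_{ij}\quad(j\ge2).$$

In both examples the $\gamma_i$ are independent of the signs. Thus $m_j=0$, $v=X$, $\beta^*=e_1$ and $\eta=0$. Take $\mathcal F_j=\{0\}$ for $j\ge1$, and take $q=0$, $R=1$, $\sigma_\eta=1/n$.

We have $\Sigma\succeq I$, and the $X_{ij}$ are independent and symmetric with $\mathbb E\exp(X_{ij}^2/2)\le1+\sqrt e$. So $\kappa$ and the unconditional sub-Gaussian parameters of the residuals can be taken to be constants.

Suppose that $t_j^2=K\log n/n$ is admissible for a large universal $K$. Then (8) and (10) hold for large $n$, and Zhu's statement gives $|\Delta|_2\lesssim\lambda\lesssim\log n/n$ with probability tending to one. In both examples $\hat m_0$ is an orthogonal projection of $v_1$. The first coordinate of the optimality condition for (5) therefore gives

$$|\hat m_0|_n^2=\langle v_1,\hat m_0\rangle\le\lambda+|\Sigma_ne_1|_2|\Delta|_2 .$$

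Chebyshev's inequality shows that $|v_1|_n\to1$ and, after conditioning on $v_1$, that $|\Sigma_ne_1|_2^2\to2$, both in probability. With or without the penalty weights, the statement would thus imply

$$\mathbb P\big(n|\hat m_0|_n^2\le K'\log n\big)\to1\quad\text{for a universal }K'. \tag{11}$$

**EXAMPLE 1** (Unconditional tails do not suffice). Let $\mathbb EB_i=n^{-1/2}$, $\gamma_i=B_i$ and $\mathcal F_0=\{\gamma\mapsto b\gamma:b\in\mathbb R\}$. Then $\mathcal G_0(r)\le r/\sqrt n$, so the above $t_j$ is admissible if $\sigma$ is the unconditional parameter. But

$$\frac{n|\hat m_0|_n^2}{\log n}=\frac{(\sum_iB_i\epsilon_{i1})^2}{\sum_iB_i}$$

converges in law to $\chi^2_1$, contradicting (11).

**EXAMPLE 2** (The multipliers cannot be chosen freely). Let $\mathbb EB_i=1/n$, and let the $\gamma_i$ be uniform on $[0,1]$ and independent of everything else. Let $\mathcal F_0$ consist of the functions supported on at most $k$ points, with $k$ fixed.

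Suppose the multipliers are random signs, or have the law of any $v_{ij}/\sigma$. Then $\mathcal G_0(r)\le r\sqrt{(2k+\log n)/n}$ by Jensen's inequality. So the above $t_j$ is admissible for large $n$, with $K$ independent of $k$. But $n|\hat m_0|_n^2=k\log n$ on the event $\sum_iB_i\ge k$, whose probability has a positive Poisson limit. Taking $k>K'$ contradicts (11).

## 6. Future work

We have not treated the application to sample selection in Section 5 of Zhu (2017), where $\gamma_i$ is itself estimated. Lemma A.1 below is deterministic and applies to any first step. An extension to that setting would therefore rest on a version of Lemma A.2 that accounts for the estimated index.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

### A.1. The second step

Define

$$\varepsilon=\max_{0\le j,k\le p}\big|\langle\hat v_j,\hat v_k\rangle-\langle v_j,v_k\rangle\big| .$$

**LEMMA A.1.** *Suppose that $\lambda>0$ and*

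$$|v^T\eta/n|_\infty+\varepsilon(1+|\beta^*|_1)\le\lambda/2 .$$

*Then every solution of (5) satisfies $\Delta\in\mathbb C(S)$ for all $S$, and $|\Sigma_n\Delta|_\infty\le3\lambda$.*

**PROOF.** Let $U(\beta)=v^T(v_0-v\beta)/n$ and $\hat U(\beta)=\hat v^T(\hat v_0-\hat v\beta)/n$. By the definition of $\varepsilon$,

$$|\hat U(\beta)-U(\beta)|_\infty\le\varepsilon(1+|\beta|_1)\qquad\text{for all }\beta. \tag{12}$$

By (2), $U(\beta^*)=v^T\eta/n$, so $|\hat U(\beta^*)|_\infty\le\lambda/2$. The quadratic loss in (5) is convex with gradient $-\hat U$. Comparing the objective at $\hat\beta$ and at $\beta^*$ therefore gives

$$|\hat\beta|_1-|\beta^*|_1\le\lambda^{-1}\Delta^T\hat U(\beta^*)\le\tfrac12|\Delta|_1 .$$

The left side is at least $|\Delta_{S^c}|_1-|\Delta_S|_1-2|\beta^*_{S^c}|_1$, which yields $\Delta\in\mathbb C(S)$. The right side is at most $\frac12(|\hat\beta|_1+|\beta^*|_1)$, which yields $|\hat\beta|_1\le3|\beta^*|_1$.

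Optimality also gives $|\hat U(\hat\beta)|_\infty\le\lambda$. Since $\Sigma_n\Delta=U(\beta^*)-U(\hat\beta)$, applying (12) at $\hat\beta$ gives

$$|\Sigma_n\Delta|_\infty\le|v^T\eta/n|_\infty+\lambda+\varepsilon(1+3|\beta^*|_1)\le3\lambda.\qquad\square$$

### A.2. The first step

**LEMMA A.2.** *For the first step (3), $\varepsilon\le128\,\bar t^{\,2}$ with probability at least $1-(p+1)^2\exp(-n\bar t^{\,2}/(8\sigma^2))$.*

**PROOF.** Condition on $\gamma_1,\dots,\gamma_n$. Each $v_k$ then has independent coordinates that are sub-Gaussian with parameter $\sigma$. The function

$$F_j(w)=\sup_{f\in\Omega_j(t_j)}|\langle w,f\rangle|$$

is convex and $(t_j/\sqrt n)$-Lipschitz, and $\mathbb E_\xi F_j(4\sigma\xi)\le2t_j^2$ by (6). Apply Lemma S.1 with $y=2t_j\bar t$ and take a union bound. With the stated probability, $F_j(v_k)\le4t_j\bar t$ for all $0\le j,k\le p$.

Work on this event. Put $d_j=\hat m_j-m_j$ and $M_j=t_j\vee|d_j|_n$. By Assumption 4.2, $t_jd_j/M_j\in\Omega_j(t_j)$, so

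$$|\langle v_k,d_j\rangle|\le4\bar tM_j\qquad\text{for all }j,k. \tag{13}$$

Comparing $\hat m_j$ with $m_j$ in (3) gives $|d_j|_n^2\le2\langle v_j,d_j\rangle\le8\bar tM_j$. Hence $M_j\le8\bar t$. Since $\hat v_j=v_j-d_j$,

$$\big|\langle\hat v_j,\hat v_k\rangle-\langle v_j,v_k\rangle\big|\le4\bar tM_j+4\bar tM_k+M_jM_k, \tag{14}$$

and the right side is at most $128\,\bar t^{\,2}$. $\square$

### A.3. Proof of Theorem 4.1

Work on the events of Lemmas A.2 and S.2, which hold together with probability at least (7). Let $C_1$ be the constant in Lemma S.2 and let $\omega=\sqrt{\log p/n}$. Choose

$$c_0=2C_1+512,\qquad \sqrt{c_1}=\min\Big\{\frac18,\ \frac{c^*}{32C_1}\Big\}.$$

Then $|v^T\eta/n|_\infty+\varepsilon(1+|\beta^*|_1)\le C_1\mathcal T_3+256\,\mathcal T_2\le\lambda/2$, so Lemma A.1 applies.

Put $\tau=\lambda/\kappa$ and $s=R\tau^{-q}$. The claim (9) reads $|\Delta|_2\le c\sqrt s\,\tau$. Since $\beta^*\in\mathcal B_q(R)$, the set $S$ of Assumption 4.4 satisfies $|S|\le s$ and $|\beta^*_{S^c}|_1\le s\tau$.

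We may assume that $|\Delta|_2>(1\vee c_3)\sqrt s\,\tau$. As $\Delta\in\mathbb C(S)$, Assumption 4.4 then applies to $\Delta$, and

$$|\Delta|_1\le4|\Delta_S|_1+4s\tau\le8\sqrt s\,|\Delta|_2 .$$

By (8), $8\omega\sqrt s\le1$ and $\sigma_v^2\omega\sqrt s\le\sqrt{c_1}\,\kappa$. Lemma S.2 thus gives

$$|\Delta^T(\Sigma_n-\Sigma)\Delta|\le16C_1\sigma_v^2\omega\sqrt s\,|\Delta|_2^2\le\tfrac12c^*\kappa|\Delta|_2^2 .$$

Combining this with Assumption 4.4 and Lemma A.1,

$$\tfrac12c^*\kappa|\Delta|_2^2\le\Delta^T\Sigma_n\Delta\le3\lambda|\Delta|_1\le24\lambda\sqrt s\,|\Delta|_2 .$$

So (9) holds with $c=\max\{1,\,2c_3,\,48/c^*\}$. $\square$

### A.4. Proof of Theorem 4.2

In the proof of Lemma A.2, use the modified sets $\Omega_j$ and put $M_j=t_j\vee|d_j|_n\vee t_j|d_j|_{\mathcal F_j}$. Then (13) and (14) hold as before. Comparing $\hat m_j$ with $m_j$ in (4) gives

$$|d_j|_n^2+2\mu_j|\hat m_j|_{\mathcal F_j}^2\le8\bar tM_j+2\mu_j .$$

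Since $|d_j|_{\mathcal F_j}^2\le2|\hat m_j|_{\mathcal F_j}^2+2$ and $t_j^2\le\mu_j\le(2+\varsigma)\bar tM_j$, we obtain

$$M_j^2\le8\bar tM_j+4\mu_j\le(16+4\varsigma)\,\bar tM_j .$$

By (14), $\varepsilon\le2(16+4\varsigma)^2\,\bar t^{\,2}$. Section A.3 now applies with $c_0=2C_1+8(16+4\varsigma)^2$. $\square$

## APPENDIX S: TECHNICAL LEMMAS

The first lemma rests on the domination of a sub-Gaussian variable by a Gaussian one in convex order. Davis and Power (2026) and Zhang (2026) find the sharp scalar constants, using the classical reduction to hinge functions that we also use. For vectors with dependent coordinates, see van Handel (2025) and Song and Talagrand (2026). We need only independent coordinates and a crude constant, for which a direct computation suffices.

**LEMMA S.1.** *Let $w\in\mathbb R^n$ have independent coordinates, each sub-Gaussian with parameter $\sigma$. If $F$ is convex and $L$-Lipschitz, then for all $y>0$,*

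$$\mathbb P\big(F(w)>\mathbb EF(4\sigma\xi)+y\big)\le\exp\Big(-\frac{y^2}{32\sigma^2L^2}\Big).$$

**PROOF.** By scaling, take $\sigma=1$. Let $a\ge0$. Since $x_+\le e^{x-1}$,

$$\mathbb E(\pm w_i-a)_+\le\mathbb Ee^{(a+1)(\pm w_i-a)-1}\le e^{-1/2}e^{-a^2/2}.$$

Since $(x+a/4)^2/2\le x^2+a^2/16$,

$$\mathbb E(\pm4\xi_i-a)_+=\frac4{\sqrt{2\pi}}\int_0^\infty xe^{-(x+a/4)^2/2}\,dx\ge\sqrt{2/\pi}\;e^{-a^2/16}.$$

The second bound exceeds the first. Every convex $\phi:\mathbb R\to\mathbb R$ is an affine function plus an integral of the functions $(\pm x-a)_+$, $a\ge0$, against a nonnegative measure. As $w_i$ and $\xi_i$ are centered, it follows that $\mathbb E\phi(w_i)\le\mathbb E\phi(4\xi_i)$.

For $\theta>0$, the function $e^{\theta F}$ is convex. Replacing $w_i$ by $4\xi_i$ one coordinate at a time and then using (G), we get

$$\mathbb Ee^{\theta F(w)}\le\mathbb Ee^{\theta F(4\xi)}\le\exp\big(\theta\,\mathbb EF(4\xi)+8\theta^2L^2\big).$$

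Markov's inequality with $\theta=y/(16L^2)$ finishes the proof. $\square$

The second lemma concerns only the true residuals. Bounds of this type appear in Loh and Wainwright (2012). We use Maurey's empirical method [Pisier (1981)], which Rudelson and Zhou (2013) and Oliveira (2013) applied to restricted eigenvalues. Taking two independent samples avoids a diagonal correction.

**LEMMA S.2.** *Let $\omega=\sqrt{\log p/n}$. There is a universal $C_1$ such that, with probability at least $1-6/p$, we have $|v^T\eta/n|_\infty\le C_1\mathcal T_3$ and*

$$|u^T(\Sigma_n-\Sigma)u|\le C_1\sigma_v^2\big(\omega|u|_1|u|_2+\omega^2|u|_1^2\big)\qquad\text{for all }u\in\mathbb R^p .$$

**PROOF.** We have $\mathbb Ev_{ij}\eta_i=0$ for $j\ge1$, and $\omega\lesssim1$. So (B) with $x=2\log p$ and a union bound give the first claim outside an event of probability $2/p$.

Let $A=\Sigma_n-\Sigma$. For $N\ge1$, let $D_N$ be the set of sums of $N$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed. Then $|D_N|\le(2p)^N\le p^{2N}$. Apply (B) with $x=5N\log p$ to each pair in $D_N$. Outside an event of probability $\sum_{N\ge1}2p^{-N}\le4/p$,

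$$|w^TAw'|\le5C\sigma_v^2\big(\omega\sqrt N+\omega^2N\big)|w|_2|w'|_2\qquad\text{for all }N\text{ and all }w,w'\in D_N. \tag{15}$$

Fix data satisfying (15) and a vector $u\ne0$. Let $N=\lceil|u|_1^2/|u|_2^2\rceil$, so that $N\le2|u|_1^2/|u|_2^2$. By homogeneity we may assume $|u|_1=N$, and then $N\le|u|_2^2$.

Let $W$ be a sum of $N$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|/N$. Then $W\in D_N$, $\mathbb EW=u$ and $\mathbb E|W|_2^2\le|u|_2^2+N\le2|u|_2^2$. If $W'$ is an independent copy of $W$, then (15) gives

$$|u^TAu|=|\mathbb E\,W^TAW'|\le10C\sigma_v^2\big(\omega\sqrt N+\omega^2N\big)|u|_2^2\le20C\sigma_v^2\big(\omega|u|_1|u|_2+\omega^2|u|_1^2\big).\qquad\square$$
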